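# Asynchronous Richardson method for obstacles that the grid does not resolve: homogenization with sharp rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the obstacle problem for the Laplacian in the unit cube, with a bounded load. The obstacles are only assumed measurable, compatible and of bounded height; no periodicity or separation of scales is required. A one-parameter family of local problems, independent of the load, defines a pointwise monotone law which replaces the obstacles. The resulting semilinear equation gives the averages of the solution at scale $r$ with a maximum error $O(r)$. Its seven-point discretization is solved by asynchronous Richardson iterations and gives the solution itself, after a local reconstruction, with a maximum error $O(h^{2/3})$. The constants do not depend on the obstacles. Both orders are optimal for the uniform approximation of these averages by pointwise monotone laws independent of the load.

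**Keywords:** obstacle problem, asynchronous iterations, numerical homogenization, monotonicity formula

## 1. Introduction

Obstacles with a fine structure arise, for instance, when a membrane rests on a rough support. Let $\Omega=(0,1)^3$, let $\phi\le\psi$ be measurable functions, possibly infinite, and set

$$K=\{v\in H^1_0(\Omega)\mid \phi\le v\le\psi \text{ a.e.}\}.$$

The only assumptions on the obstacles and on the load $f$ are

$$\phi\le1,\qquad \psi\ge-1,\qquad K\ne\emptyset,\qquad |f|\le1. \tag{1}$$

The problem is the variational inequality

$$\begin{cases}\text{Find }u^*\in K\text{ such that}\\ \forall v\in K,\ \displaystyle\int_\Omega\nabla u^*\cdot\nabla(v-u^*)\ge\int_\Omega f\,(v-u^*).\end{cases}\tag{2}$$

Equivalently, $u^*$ minimizes $\int\frac12|\nabla v|^2-fv$ over $K$. The choice $\psi=+\infty$ gives the usual obstacle problem, and $\phi=\psi=0$ on a subset gives a perforated domain.

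Spitéri and Chau [17] solve the finite difference form of the usual problem by asynchronous projected Richardson iterations. Arbitrary delays are harmless because the matrix is an M-matrix and the projection acts node by node. However, the mesh, and with it the amount of communication, is dictated by the finest details of the obstacle. Sampling the obstacle on a coarser grid fails: very thin spikes placed at the nodes lift the discrete solution and hardly change $u^*$ in $L^1$. Averaging it fails too, since obstacles of vanishing volume can exert a finite force [7].

Homogenization theory describes this force. Dal Maso and Longo [9] represent the limits of general sequences of obstacles by local integral functionals, by a compactness argument which gives no rate. Stationary random obstacles are treated in [5], and rates are known for periodic [12] and random [11] perforations. For linear equations, coarse models exist without any separation of scales [14], [15]. For nonlinear problems, eliminated unknowns have been summarized by scalar convex functions inside a preconditioner [6], and local Dirichlet-to-Neumann maps have been learned numerically [3]. To our knowledge, no local effective law with a rate valid for all obstacles was known.

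We construct such a law, and obtain the following results under (1).

- The homogenized equation gives the averages of $u^*$ at scale $r$ up to $Cr/R$, where $R\ge 8r$ is the overlap of the local problems (Theorem 1).
- For fixed $R$ and small $h$, the algorithm of [17], with the projection replaced by another nodewise map, converges asynchronously and yields $u^*$ up to $O(h^{2/3})$ (Theorem 2).
- No pointwise monotone law independent of the load approximates these averages uniformly with a better order, in either setting (Theorem 3).

Calibrating a coarse model on a few special solutions is an idea found in [8] and [15]. The new ingredient is Proposition 1: two solutions whose averages at scale $r$ differ by more than $Cr/R$ have their averaged reactions in the same order, whatever the obstacles.

Section 2 contains the construction and the error estimates. Section 3 gives the examples which prove optimality and describes the parallel implementation.

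## 2. Convergence analysis

### 2.1. Preliminaries and background

The letters $c,C$ denote positive absolute constants. We write $d_\pm=\max(\pm d,0)$, and $B_s(x)$ for a ball, with $B_s=B_s(0)$. Let $\kappa$ be the multiple of $\exp(-1/(1-|y|^2))\mathbf 1_{B_1}$ with integral one, and let $\kappa_r(y)=r^{-3}\kappa(y/r)$. Throughout section 2,

$$T=75,\qquad 0<R\le\tfrac12,\qquad 0<r\le R/8.$$

**Reflection.** Comparison with $\pm(1+x_1(1-x_1)/2)$ gives $|u^*|\le2$. Extend $u^*$ and $f$ to $\mathbb R^3$ by odd reflections across the faces of $\Omega$, each reflection changing $[\phi,\psi]$ into $[-\psi,-\phi]$. The bounds in (1) are preserved.

The extended $u^*$ minimizes the energy among all admissible $2$-periodic functions. Indeed, averaging such a function over the eight signed reflections gives an odd admissible function and does not increase the energy.

**Local solutions.** A *local solution* in $B_R(x)$ is a pair $(w,g)$, with $w\in H^1(B_R(x))$ and

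$$\phi\le w\le\psi,\qquad |w|\le T,\qquad |g|\le 2T/R^2,$$

such that $w$ minimizes $\int\frac12|\nabla w|^2-gw$ among the functions between $\phi$ and $\psi$ with the same trace. Its *reaction* is the distribution $\mu=g+\Delta w$. The pair $(u^*,f)$ is a local solution in every such ball.

We use the classical penalization [13]. Let $w^k$ have the trace of $w$ and solve

$$-\Delta w^k+\mu^k=g,\qquad \mu^k=k(w^k-\psi)_+-k(\phi-w^k)_+ .$$

Then $|w^k|\le4T/3$ by the maximum principle, and $w^k\in W^{2,p}_{loc}$ for all finite $p$. Moreover $w^k\to w$ in $L^2$, so that $\mu^k\to\mu$ as distributions. For two local solutions, monotonicity of the penalty gives

$$\mu^k-\mu'^k=V\,(w^k-w'^k),\qquad 0\le V\le k. \tag{3}$$

We therefore need estimates for $-\Delta+V$ which are uniform in the potential $V\ge0$.

**The two-phase estimate.** We use the theorem of Caffarelli, Jerison and Kenig [4], which extends the monotonicity formula of [1]; see also [16, Chapter 2]. *Let $u_1,u_2$ be continuous in $B_1\subset\mathbb R^3$, with $0\le u_i\le1$, $\Delta u_i\ge-1$ and $u_1u_2=0$. Then, for $0<s\le\frac12$,*

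$$\int_{B_s}\frac{|\nabla u_1|^2}{|y|}\,dy\ \int_{B_s}\frac{|\nabla u_2|^2}{|y|}\,dy\le Cs^4. \tag{4}$$

**Asynchronous iterations.** For a mapping $F=(F_1,\dots,F_\alpha)$ on a product of $\alpha$ blocks, these are defined by

$$v_i^{p+1}=\begin{cases}F_i\big(v_1^{\rho_1(p)},\dots,v_\alpha^{\rho_\alpha(p)}\big)&\text{if } i\in s(p),\\ v_i^p&\text{otherwise.}\end{cases}\tag{5}$$

Here each $i$ belongs to infinitely many sets $s(p)$, $\rho_j(p)\le p$, and $\rho_j(p)\to\infty$. If $F$ is a contraction for a weighted maximum norm, all these iterations converge to its fixed point [10].

### 2.2. Ordering of the averaged reactions

In the next two lemmas, $V$ is bounded and nonnegative, and the solutions are locally in $W^{2,p}$ for all finite $p$.

**Lemma 1** *There is $C_1\ge1$ with the following property. If $-\Delta d+Vd=g$ in $B_1$, with $|d|\le1$ and $|g|\le1$, then for $\tau\le1/8$*

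$$\min\Big(\sup_{B_{2\tau}}d_+,\ \sup_{B_{2\tau}}d_-\Big)\le C_1\tau .$$

**Proof:** Kato's inequality gives $\Delta d_\pm\ge-1$. Let $m_\pm$ be the means of $d_\pm$ on $B_{4\tau}$. Since $d_+d_-=0$, the covariance of $d_+$ and $d_-$ on this ball equals $-m_+m_-$. By Poincaré's inequality, their variances are at most $C\int_{B_{4\tau}}|\nabla d_\pm|^2/|y|$.

The Cauchy–Schwarz inequality and (4) give $m_+m_-\le C\tau^2$. One of the two means is thus at most $C\tau$. The mean value inequality gives $d_\pm\le 8m_\pm+C\tau^2$ in $B_{2\tau}$. ∎

The smaller phase may still carry a reaction of the wrong sign. The next lemma shows that the reaction of the larger phase dominates it.

**Lemma 2** *Let $0<a_1<a_2<1$ and $N\ge0$. There is $C_2=C_2(a_1,a_2,N)\ge1$ with the following property. Assume that $-\Delta D+VD=g$ in a neighbourhood of $\overline{B_2}$, that $|g|\le1$ and $D\ge-1$ in $B_2$, and that $\sup_{B_{a_1}}D\ge C_2$. Then*

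$$\int_{B_s}VD\ \ge\ N\int_{B_s}VD_-\qquad\text{for all }s\in[a_2,1].$$

**Proof:** Take first $N=0$. Remove the potential from $B_s$ by setting $\tilde V=V\mathbf 1_{|y|\ge s}$, and let $\tilde D$ solve

$$-\Delta\tilde D+\tilde V\tilde D=g\ \text{ in }B_2,\qquad \tilde D=D\ \text{ on }\partial B_2 .$$

We claim that $\tilde D\ge0$ in $B_s$.

Let $p$ and $\tilde p$ solve the equations with potentials $V$ and $\tilde V$, right-hand side $1$ and boundary value $1$. Both lie between $0$ and $2$. The functions $D+p$ and $\tilde D+\tilde p$ have the same nonnegative data, and $\tilde V\le V$. Hence $\tilde D+\tilde p\ge D+p\ge0$, and so $\tilde D+2\ge\max(D,0)$.

In $B_{a_2}$ we have $|\Delta\tilde D|\le1$. By Harnack's inequality for $\tilde D+2$, we may choose $C_2$ so large that $\tilde D\ge8/a_1^2$ on $\overline{B_{a_1}}$.

In the annulus $a_1<|y|<2$, consider the barrier $q=8(s^{-2}-|y|^{-2})$. It satisfies

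$$-\Delta q=16|y|^{-4}\ge1,\qquad \tilde Vq\ge0,$$

and $\tilde D+q\ge0$ on both boundary spheres. By the maximum principle, $\tilde D+q\ge0$ in the annulus. Since $q\le0$ for $|y|\le s$, the claim follows.

Now let $z\in H^1_0(B_2)$ solve $(-\Delta+V)z=V\mathbf 1_{B_s}$, so that $0\le z\le1$. The difference $\tilde D-D\in H^1_0(B_2)$ satisfies $(-\Delta+V)(\tilde D-D)=V\mathbf 1_{B_s}\tilde D$. The symmetry of $-\Delta+V$ gives $\int_{B_s}V(\tilde D-D)=\int_{B_s}V\tilde Dz$, that is,

$$\int_{B_s}VD=\int_{B_s}V\tilde D\,(1-z)\ge0 .$$

For general $N$, enlarge $C_2$ and apply this to $(D-Np)/(1+2N)$. We obtain $\int_{B_s}VD\ge N\int_{B_s}Vp$, and $p\ge D_-$. ∎

**Proposition 1** *There is an absolute constant $C_0$ such that any two local solutions $(w,g)$ and $(w',g')$ in $B_R(x)$ satisfy*

$$\kappa_r*(w-w')(x)\ge C_0\,\frac rR\quad\Longrightarrow\quad \kappa_r*(\mu-\mu')(x)\ge0, \tag{6}$$

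$$|w-w'|\le C_0\Big(\frac rR+|\kappa_r*(w-w')(x)|\Big)\quad\text{a.e. in }B_{r/4}(x). \tag{7}$$

**Proof:** It suffices to prove both statements for the penalized solutions, uniformly in $k$, and then to enlarge $C_0$. By (3), the function

$$d(y)=(w^k-w'^k)(x+Ry)/(4T)$$

satisfies the assumptions of Lemma 1. Set $\tau=r/R$.

To prove (7), we may assume by symmetry that $d_-\le C_1\tau$ in $B_{2\tau}$. Then $\kappa_\tau*d_+(0)\le|\kappa_\tau*d(0)|+C_1\tau$. Since $\kappa\ge c$ on $B_{1/2}$, the mean value inequality gives $d_+\le C\kappa_\tau*d_+(0)+C\tau^2$ in $B_{\tau/4}$. This proves (7).

To prove (6), let $D(y)=d(\tau y)/(C_1\tau)$. It solves an equation $-\Delta D+VD=g$, with a rescaled potential and $|g|\le1$. We must show that $\int\kappa VD\ge0$ as soon as $\int\kappa D$ exceeds an absolute constant. If $\int\kappa D>1$, Lemma 1 gives $D\ge-1$ in $B_2$.

Fix $a_1\in(0,1)$ such that $\Delta\kappa\ge\kappa$ for $|y|\ge a_1$. Regarding $\kappa$ also as a function of the radius, set $a_2=(1+a_1)/2$ and $N=\kappa(0)/\kappa(a_2)$. Let $C_2$ be given by Lemma 2.

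Suppose first that $\sup_{B_{a_1}}D\ge C_2$. We have the decomposition

$$\kappa=\int_{a_2}^1|\kappa'(s)|\,\mathbf 1_{B_s}\,ds+(\kappa-\kappa(a_2))_+ ,$$

whose last term is supported in $\overline{B_{a_2}}$. Lemma 2 then gives

$$\int\kappa VD\ge\big(N\kappa(a_2)-\kappa(0)\big)\int_{B_{a_2}}VD_-=0 .$$

Otherwise $|D|\le C_2$ in $B_{a_1}$. Outside this ball, $\Delta\kappa-\kappa\ge0$ and $D\ge-1$. Therefore

$$\int\kappa VD=\int D\,\Delta\kappa+\int\kappa g\ \ge\ \int\kappa D-C_2\|\Delta\kappa-\kappa\|_{L^1}-1,$$

which is nonnegative when $\int\kappa D$ is large enough. ∎

### 2.3. The effective law

Divide $\Omega$ into boxes $\Omega_1,\dots,\Omega_\alpha$, for example slices. Let $\omega_i\subset\mathbb R^3$ be a bounded open box containing $B_R(x)$ for all $x\in\Omega_i$. For $t\in[-T,T]$, consider the *cell problem*

$$\begin{cases}\text{Find }w_t\in H^1(\omega_i),\ \phi\le w_t\le\psi,\text{ which minimizes}\\ \displaystyle\int_{\omega_i}|\nabla w|^2+R^{-2}(w-t)^2 .\end{cases}\tag{8}$$

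No boundary condition is imposed, and the load does not appear. The admissible set contains the extensions of the elements of $K$, so $w_t$ exists and is unique.

Set $g_t=(t-w_t)/R^2$ and $\mu_t=g_t+\Delta w_t$. For $x\in\Omega_i$, define

$$W_t(x)=\kappa_r*w_t(x),\qquad M_t(x)=\kappa_r*\mu_t(x).$$

The *effective law* $\beta_x\subset\mathbb R^2$ is the curve $t\mapsto(W_t(x),M_t(x))$, completed by a downward vertical half-line at $t=-T$ and an upward one at $t=T$.

For the solution of (2), set

$$U=\kappa_r*u^*,\qquad b=\kappa_r*f,\qquad M=b+\Delta U.$$

Thus $M$ is the averaged reaction of $u^*$. The function $U$ is smooth and vanishes on $\partial\Omega$.

**Proposition 2** *Each $\beta_x$ is a maximal monotone graph. For every load satisfying (1) and every $x\in\Omega$, the value $U(x)$ lies in the domain of $\beta_x$, and there is a number $y_x$ such that*

$$M(x)\in\beta_x(y_x),\qquad |y_x-U(x)|\le\eta:=C_0\,r/R. \tag{9}$$

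**Proof:** Truncation in (8) gives $\min(t,-1)\le w_t\le\max(t,1)$. Hence $(w_t,g_t)$ is a local solution in $B_R(x)$.

Let $t\le t'$. Testing the two variational inequalities with $(w_t-w_{t'})_+$, and then with $(w_{t'}-w_t-t'+t)_+$, gives

$$0\le w_{t'}-w_t\le t'-t. \tag{10}$$

In particular $g_t\le g_{t'}$. The penalized solutions in $B_R(x)$ are therefore ordered, and (3) gives $\mu_t\le\mu_{t'}$ in the limit. So $W_t(x)$ and $M_t(x)$ are nondecreasing in $t$. They are continuous by (10), and $\beta_x$ is maximal monotone.

Next we show that $u^*\le w_T$ in $B_{R/2}(x)$. Let

$$q(y)=12R^{-2}(|y-x|-R/2)_+^2,\qquad \zeta=(u^*-w_T-q)_+ .$$

We have $\Delta q\le72/R^2$. Since $u^*-w_T\le3$ and $q=3$ on $\partial B_R(x)$, the function $\zeta$ belongs to $H^1_0(B_R(x))$. Both $u^*-\zeta$ and $w_T+\zeta$ lie between $u^*$ and $w_T$, so they are admissible. Where $\zeta>0$ we have $w_T\le2$, hence $g_T\ge73/R^2$. Adding the two variational inequalities, we get

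$$\int|\nabla\zeta|^2\le\int(f-g_T+\Delta q)\,\zeta\le0 .$$

Thus $\zeta=0$. In the same way $u^*\ge w_{-T}$ in $B_{R/2}(x)$, and so $W_{-T}(x)\le U(x)\le W_T(x)$.

Finally, consider the part of $\beta_x$ whose abscissae lie in $[U(x)-\eta,U(x)+\eta]$. It contains a point of ordinate at most $M(x)$. Indeed, if $U(x)-\eta=W_t(x)$ for some $t$, then $M_t(x)\le M(x)$ by (6). Otherwise this part contains the downward half-line. By symmetry it also contains a point of ordinate at least $M(x)$. As it is connected, (9) follows. ∎

Let $j_x$ be the convex function with $\partial j_x=\beta_x$ and $j_x(W_0(x))=0$. The homogenized equation $-\Delta v+\beta_x(v)\ni b$ is understood as the minimization over $H^1_0(\Omega)$ of

$$J(v)=\int_\Omega\tfrac12|\nabla v|^2+j_x(v)-bv . \tag{11}$$

The functions $j_x$ are bounded on their domains uniformly in $x$, and $J(U)<\infty$. Hence the minimizer exists and is unique.

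**Theorem 1** *Under assumption (1), and for $r\le R/8$, the minimizer $v$ of (11) satisfies*

$$\|v-\kappa_r*u^*\|_{L^\infty(\Omega)}\le C_0\,r/R .$$

**Proof:** Let $\zeta=(v-U-\eta)_+$. Where $\zeta>0$, we have $v-\zeta=U+\eta\ge y_x$. So (9) gives $j_x(v)-j_x(v-\zeta)\ge M\zeta$. Using $-\Delta U=b-M$, we obtain

$$0\ge J(v)-J(v-\zeta)\ge\int\nabla(v-U)\cdot\nabla\zeta-\tfrac12|\nabla\zeta|^2=\tfrac12\int|\nabla\zeta|^2 .$$

Thus $v\le U+\eta$. The lower bound is symmetric. ∎

**Remark:** The defect in (9) lies in the argument of $\beta_x$ and not in its value. This is why the local errors do not accumulate.

### 2.4. Asynchronous parallel Richardson method

Let $h=1/(n+1)$. Let $A_h$ be the seven-point approximation of $-\Delta$ at the $n^3$ interior nodes, with zero boundary values. Assume that

$$\max(\sqrt h,\,512h)\le R\le\tfrac12,\qquad r=(h^2R)^{1/3}. \tag{12}$$

With $\theta=h/r$, we then have $\theta\le\min(1/8,h^{1/6})$ and $\theta^2=r/R=(h/R)^{2/3}$.

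The discrete problem is

$$(A_hv)_x+\beta_x(v_x)\ni b(x)\quad\text{at every interior node }x. \tag{13}$$

For $\delta>0$, its solutions are the fixed points of

$$F_\delta(v)_x=P_x\big(v_x-\delta\,((A_hv)_x-b(x))\big),\qquad P_x=(I+\delta\beta_x)^{-1}. \tag{14}$$

This is the mapping of [17], with the projector replaced by the nondecreasing, $1$-Lipschitz function $P_x$.

The truncation error of $A_h$ on $U$ can be of order $h^2/r^4$, which is large. It is removed by a small change of $U$.

**Lemma 3** *Under (12), there is a continuous function $\tilde U$, vanishing on $\partial\Omega$, such that $|\tilde U-U|\le C\theta^2$ everywhere and $|A_h\tilde U+\Delta U|\le C\theta^2$ at the interior nodes.*

**Proof:** The symbol of $A_h$ is $h^{-2}\sigma(h\xi)$, where $\sigma(\xi)=\sum_i(2-2\cos\xi_i)$. Let $\chi$ be a smooth radial function, supported in $B_1$ and equal to $1$ near $0$. Set $m=\chi\,(|\xi|^2/\sigma-1)$, so that $|\partial^\nu m(\xi)|\le C|\xi|^{2-|\nu|}$ for $|\nu|\le2$.

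Let $\tilde U$ be obtained from $u^*$ by the Fourier multiplier $(1+m(h\xi))\hat\kappa(r\xi)$. This multiplier is even in each variable, so $\tilde U$ is odd across the faces of $\Omega$.

The $L^1$ norm of the kernel of a multiplier is invariant under dilations, and is at most $C$ times the $H^2(\mathbb R^3)$ norm of the multiplier. After a dilation, the multiplier giving $\tilde U-U$ is $m(\theta\xi)\hat\kappa(\xi)$. Split it by a smooth dyadic partition of unity. The piece on $|\xi|\sim2^j$, dilated to unit scale, has $H^2$ norm at most $C\theta^24^j(1+2^j)^{-3}$. Summing over $j\in\mathbb Z$ and using $|u^*|\le2$ proves the first estimate.

After the same dilation, the multiplier giving $A_h\tilde U+\Delta U$ is

$$r^{-2}\,(1-\chi(\theta\xi))\,\big(\theta^{-2}\sigma(\theta\xi)-|\xi|^2\big)\,\hat\kappa(\xi).$$

It is supported in $|\xi|\ge c/\theta$, and $\hat\kappa$ is a Schwartz function. Its $H^2$ norm is therefore at most $Cr^{-2}\theta^{14}$. Since $\theta^{12}\le h^2\le r^2$, the second estimate follows. ∎

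Given a solution $v$ of (13), choose at each node a parameter $t(x)$ with $W_{t(x)}(x)=v_x$. Define the *reconstruction* by $u_h(y)=w_{t(x)}(y)$, where $x$ is an interior node nearest to $y$ and the cell problem is that of the block of $x$.

**Theorem 2** *Assume (1) and (12), and let $0<\delta\le h^2/6$. Then (13) has a unique solution $v$, and all asynchronous iterations (5) for $F_\delta$ converge to it. Moreover, with an absolute constant $C$,*

$$\max_x|v_x-\kappa_r*u^*(x)|+\|u_h-u^*\|_{L^\infty(\Omega)}\le C\,(h/R)^{2/3}.$$

**Proof:** The matrix $I-\delta A_h$ is nonnegative, so that componentwise

$$|F_\delta(v)-F_\delta(v')|\le(I-\delta A_h)|v-v'| .$$

The positive vector $\gamma_x=\prod_i\sin\pi x_i$ is an eigenvector of $A_h$, with eigenvalue $12h^{-2}\sin^2(\pi h/2)\ge12$. Thus $F_\delta$ contracts the norm $\max_x|v_x|/\gamma_x$ by the factor $1-12\delta$. This gives existence, uniqueness and asynchronous convergence.

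By (9) and Lemma 3, there are $\eta_1,\eta_2\le C\theta^2$ such that at every node

$$M(x)\in\beta_x(y_x),\qquad |y_x-\tilde U(x)|\le\eta_1,\qquad |A_h\tilde U+M-b|(x)\le\eta_2. \tag{15}$$

At a node where $v-\tilde U>\eta_1$, we have $v_x>y_x$. The monotonicity of $\beta_x$ gives $b-A_hv\ge M$ there, hence $A_h(v-\tilde U)\le\eta_2$.

Apply the discrete maximum principle on this set of nodes, with the barrier $\eta_1+\eta_2x_1(1-x_1)/2$. Together with the symmetric argument, this gives

$$|v-\tilde U|\le\eta_1+\eta_2/8 .$$

So $|v-U|\le C\theta^2$ at the nodes.

Finally, each point of $\Omega$ is within $\sqrt3h<r/4$ of an interior node $x$, and $|\kappa_r*(w_{t(x)}-u^*)(x)|=|v_x-U(x)|$. Estimate (7) gives the bound on $u_h-u^*$. ∎

## 3. Optimality and implementation

### 3.1. Test problems

Two explicit examples show that neither order can be improved. The competing law may depend on the whole obstacle in any way, and the averaging radius may be chosen freely.

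**Theorem 3** *There is $c>0$ such that the following holds for $0<r\le c$ and $h\le c$.*

*(a) There are obstacles, with $\psi=+\infty$, and two loads satisfying (1) with this property. For any convex functions $j_x$ for which (11) has minimizers, one of the two loads gives $\|v-\kappa_r*u^*\|_\infty\ge cr$.*

*(b) There are data of the same kind such that, for any monotone graphs $\beta_x$ for which (13) has solutions, one of the two loads gives $\max_x|v_x-\kappa_r*u^*(x)|\ge ch^{2/3}$.*

**Proof:** We begin with a criterion. Let $u,u'$ solve (2) for two loads, let $v,v'$ be the corresponding solutions of (13), and let $e$ be the larger of the two errors. Set $D=\kappa_r*(u-u')$. Suppose that, at the nodes of a ball $B_\ell(y_0)$ centred at a node,

$$b=b',\qquad D\ge\lambda>0,\qquad A_hD\ge\lambda/\ell^2. \tag{16}$$

We claim that $e\ge\lambda/24$.

If $e<\lambda/2$, then $v>v'$ in the ball, and monotonicity gives $A_h(v-v')\le0$ there. The function

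$$D-(v-v')+\frac{\lambda}{6\ell^2}|y-y_0|^2$$

is thus discretely superharmonic in the ball. It is at most $2e$ at $y_0$, and at least $\lambda/6-2e$ at the nodes outside the ball. The claim follows from the minimum principle.

The same criterion holds for (11), with $-\Delta$ in place of $A_h$. Indeed, for $0\le\zeta\le v-v'$, convexity gives $j_x(v-\zeta)+j_x(v'+\zeta)\le j_x(v)+j_x(v')$. Taking small test functions $\zeta$ shows that $v-v'$ is subharmonic in the ball.

Now move the origin to the centre of $\Omega$. Let $\chi$ be smooth, with $0\le\chi\le1$, equal to $1$ on $B_{1/4}$ and supported in $B_{1/3}$. Let $a>0$ be a small absolute constant.

*First example: a ridge.* With $s=y_3$, take

$$\phi=-3a|s|,\qquad u=-3a\chi\,s_+,\qquad u'=-a\chi\,|s| .$$

Both functions lie above $\phi$ and touch it on the plane $s=0$. For each of them, minus the Laplacian is the sum of a nonnegative measure on this plane and of a function bounded by $1$ which vanishes in $B_{1/4}$. With that function as the load, each solves (2).

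Near the origin, $u-u'=a(s_--2s_+)$, so that $D=ar\,\Gamma(s/r)$ for a fixed smooth function $\Gamma$. We have $\Gamma(-1)=1$, and $-\Gamma''$ is the marginal of $\kappa$, which is positive on $(-1,1)$. Hence $\Gamma\ge1/2$ and $-\Gamma''\ge c$ on some interval.

The criterion applies with $\ell$ and $\lambda$ both of order $r$. This proves (a). It also proves (b) when $r\ge h^{2/3}$, since $h/r$ is then small and a second difference is an average of second derivatives.

*Second example: a small ball.* Suppose that $r\le\varrho:=h^{2/3}$. Take $\phi=a$ in $B_\varrho$ and $\phi=-1$ elsewhere, and

$$u=a\chi,\qquad u'=a\chi\min(1,\varrho/|y|).$$

These functions again solve (2) for loads bounded by $1$ and vanishing in $B_{1/4}$. The first has no reaction. For the second, minus the Laplacian contains in addition a nonnegative measure on $\partial B_\varrho$, where $u'=a$.

For $2\varrho\le|y|\le1/5$, the mean value property gives $D=a(1-\varrho/|y|)\ge a/2$. Near the point $(3\varrho,0,0)$, Taylor's formula gives

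$$A_hD=a\varrho\Big(\frac{h^2}{12}\sum_i\partial_i^4\frac1{|y|}+O(h^4\varrho^{-7})\Big).$$

On the positive first axis, the sum equals $(24+9+9)|y|^{-5}$. By homogeneity, $A_hD\ge ch^2/\varrho^4$ in a ball of radius $c\varrho$ about that point. So (16) holds with $\ell$ of order $\varrho$ and $\lambda$ of order $h^2/\varrho^2=h^{2/3}$. ∎

**Remark:** The ridge is Lipschitz. As regards the order in Theorem 1, arbitrary measurable obstacles are therefore no worse than Lipschitz ones. The further loss from $h$ to $h^{2/3}$ comes from the anisotropy of the lattice.

### 3.2. Implementation

Only finitely many cell problems are needed. Fix $R$ and a small tolerance $\varepsilon$, and take $h$ of order $\varepsilon^{3/2}$.

Sample $[-T,T]$ with steps of order $\varepsilon$ and at most $\varepsilon$, including both ends. At each node, round the sampled values $W_t(x)$ and $M_t(x)$ down to multiples of $\varepsilon$. Join the resulting points by segments and add the two vertical half-lines. This gives a tabulated maximal monotone graph, which replaces $\beta_x$ in (14). Figure 1 shows the work of processor $i$.

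```
for each sampled t                      [no communication]
   solve the cell problem (8) on ω_i
   store W_t(x), M_t(x) for the nodes x of Ω_i
end

for each load f
   do until convergence
      take the latest values received from the neighbours
      v_x ← F_δ(v)_x for the nodes x of Ω_i
      send the boundary values, without waiting
   end
   near each node x, output a stored w_t with W_t(x) closest to v_x
end
```

Figure 1. The asynchronous algorithm with the effective law

To count iterations, let $0=p_0<p_1<\dots$ be such that every value held or read from step $p_{k+1}$ on was computed at step $p_k$ or later. The steps from $p_k$ to $p_{k+1}$ form a *macro-iteration*.

**Corollary 1** *Assume (1), fix $R$, take $\delta=h^2/6$ and start from $v=0$. With $O(1/\varepsilon)$ exactly solved cell problems per block, the algorithm approximates $u^*$ up to $O(\varepsilon)$ in $L^\infty$ after $O(\varepsilon^{-3}\log(1/\varepsilon))$ macro-iterations. The tabulated laws occupy $O(\varepsilon^{-11/2}\log(1/\varepsilon))$ bits in all, and serve for every load. The constants depend only on $R$.*

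**Proof:** By (10), consecutive sampled abscissae differ by at most $\varepsilon$. So each point of $\beta_x$ is within $2\varepsilon$ horizontally and $\varepsilon$ vertically of a point of the tabulated graph. Hence (15) holds for this graph, after changing $y_x$ and $M(x)$ and increasing $\eta_1,\eta_2$ by $2\varepsilon$. The proof of Theorem 2 shows that the new fixed point is within $O(\varepsilon)$ of $U$.

By induction, the weighted error after $k$ macro-iterations is at most $(1-2h^2)^k$ times the initial one. Since $h^3\le\gamma_x\le1$, a number $O(h^{-2}\log(1/h))$ of macro-iterations brings the iterate within $O(\varepsilon)$ of $U$.

The sample chosen at a node then satisfies $|W_t(x)-U(x)|=O(\varepsilon)$, and (7) bounds the error of the output.

Finally, $|M_t|\le Cr^{-2}$. Each of the $O(h^{-3}\varepsilon^{-1})$ entries of the tables therefore takes $O(\log(1/\varepsilon))$ bits. ∎

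**Remark:** The cell problems must still resolve the obstacles, so no saving in sequential work is claimed for a single load. They are, however, independent of each other and of the load. The size of the messages and the number of macro-iterations are set by the accuracy required, however fine the obstacles are.
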